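\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\title{Nonparametric Detection of Multiple Change Points\\ under Shape-Restricted Markov Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-based change point methods control false detections in finite samples, but their calibration fails under serial dependence. We obtain such control for Markov sequences of a given order with unknown transition laws. The only restriction is that the level sets of the conditional distribution functions belong to a given class of sets. Half-spaces, for example, cover every autoregression of that order, with any coefficients and any innovation distribution. The thresholds are explicit, and their validity needs no stationarity, mixing or moments. We then determine exact detection boundaries. For small changes in smooth, geometrically mixing families, and classes of sets with polynomial bracketing numbers, the procedure attains the parametric boundary, including its constant. Under a further moment condition and for segments of comparable length, no test that knows the family can do better. In particular, protection against dependence costs nothing to first order for small location-scale changes in regular independent data. For fixed changes between ergodic chains with positive densities, and classes with finite bracketing numbers, the procedure attains a boundary given by a conditional Jensen--Shannon information. This boundary is optimal whenever an explicit mixture of the two transition laws has the assumed shape.
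\end{abstract}

\section{Introduction}

A multiple change point model divides a sequence $Y_1,\ldots,Y_n$ into $K+1$ segments at unknown times
\[
0=\tau_0<\tau_1<\cdots<\tau_K<\tau_{K+1}=n,
\]
and the task is to infer both $K$ and these times. If the observations are independent, with a continuous distribution in each segment, then the ranks within a segment are uniformly distributed. \citet{ross} uses this to calibrate the WBS-Lepage procedure, which combines wild binary segmentation \citep{wbs} with a rank statistic for changes in location and scale. One set of thresholds then controls the probability of a false detection under every continuous distribution. For dependent data, Ross suggests fitting a model and using its residuals, and leaves open the construction of thresholds that account for the dependence. We address that problem here.

Existing work falls into three groups. First, several methods give finite-sample, distribution-free inference from ranks or permutations. These include the rank scans of \citet{arias}, the simultaneous intervals of \citet{art}, and the conformal methods of \citet{conch,clocc}. Their main guarantees rest on exchangeability within segments. Secondly, multiscale methods can be calibrated under weak dependence by estimating a long-run variance or by bootstrapping \citep{dette,koehne,scan}. These guarantees are asymptotic and require the dependence to decay. Thirdly, finite-sample tests are available when the dependence is described by finitely many parameters. Examples are linear autoregressions \citep{dufourkiviet,nsp} and finite-state Markov chains \citep{besag}. More generally, a p-value can be maximized over the unknown parameters \citep{dufour}. On the side of power, sharp detection constants have mainly been studied for independent observations \citep{ds,chan,arias,verzelen}.

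We allow each segment to be a Markov chain whose transition law is unknown apart from a qualitative restriction on its shape. The procedure compares what follows similar past values on the two sides of a candidate change. It then subtracts the largest effect that the remaining mismatch in those past values could have. There are three main results.

\begin{enumerate}
\item Under the shape restriction, with probability at least $1-\alpha$ every reported interval contains a change point. This holds for every $n$ and $K$, with no condition on how fast the dependence decays (Theorem~\ref{thm:valid}).
\item Consider a change of size $\kappa\to0$, with $a$ observations before it and $b$ after it, where $\min(a,b)=o(n)$. Under smoothness, mixing and bracketing conditions, it is detected when
\[
\kappa^2I\,\frac{ab}{a+b}\ \geq\ (2+\eta)\log\frac{n}{\min(a,b)},
\]
where $I$ is the Fisher information of one transition and $\eta>0$ is arbitrary. For comparable $a$ and $b$, and under a further moment condition, the constant $2$ cannot be improved even when the parametric family is known (Theorem~\ref{thm:small}).
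\item For fixed changes between ergodic chains with positive densities, and under a weaker bracketing condition, $O(\log n)$ observations suffice. We identify the constant, and show that it is optimal when a certain mixture of the two transition laws has the assumed shape (Theorem~\ref{thm:fixed}).
\end{enumerate}
To our knowledge, no earlier procedure combines finite-sample validity under nonparametric serial dependence with an exact detection boundary.

Several ingredients are borrowed. \citet{isotonic} use stochastic monotonicity and matching to obtain finite-sample tests of conditional independence from independent observations. This is the closest precedent for our use of shape. In a time series the matching variables are themselves earlier responses, so the matching must be done without looking ahead. Subtracting a worst-case bias follows \citet{armstrong}. Our statistic is a product of bets in the sense of \citet{betting}, and the optimal bet for a fixed change is an information projection as in \citet{safe}. Scale-dependent thresholds are due to \citet{ds}, and the selection of intervals follows \citet{not} and \citet{nsp}.

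Section~\ref{sec:method} describes the model and the procedure and states the results. Section~\ref{sec:examples} applies them to location-scale changes. The longer proofs are in the appendices.

\section{Methodology}
\label{sec:method}

\subsection{The Dependence Model}

Fix an order $d\geq1$, and suppose that $d$ initial values, with arbitrary distribution, are also observed. We call $X_t=(Y_{t-1},\ldots,Y_{t-d})$ the \emph{state} at time $t$. We assume that there are transition kernels $P_1,\ldots,P_{K+1}$ such that
\begin{equation}
\Pr(Y_t\in\cdot\mid Y_{t-1},Y_{t-2},\ldots)=P_j(X_t,\cdot),\qquad \tau_{j-1}<t\leq\tau_j .
\label{eq:model}
\end{equation}
A change point is therefore a change in the transition law.

Some restriction on the kernels is necessary. A path whose states are all distinct has probability one under a kernel that sends each $X_t$ to $Y_t$, given suitable initial values. A test with level $\alpha$ under every kernel must therefore reject each such path with probability at most $\alpha$. It has only trivial power against any alternative with a density.

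Let $\A$ be a class of Borel subsets of $\R^d$ containing $\varnothing$ and $\R^d$. We say that a kernel $P$ has \emph{shape} $\A$ if
\[
\{x: P(x,(-\infty,y])>z\}\in\A\qquad\text{for all } y\in\R,\ z\in(0,1).
\]
Independent sequences have every shape. Three useful choices of $\A$ are as follows.

\begin{itemize}
\item \textbf{Half-spaces}, open or closed. This covers $Y_t=\phi^\top X_t+\varepsilon_t$ for every $\phi\in\R^d$ and every distribution of the i.i.d.\ innovations. Unit roots, explosive roots and infinite means are allowed. It also covers every model $Y_t=G(\phi^\top X_t,\varepsilon_t)$ with $G$ nondecreasing in its first argument.
\item \textbf{Unions of two intervals}, when $d=1$. This covers every stochastically monotone chain, every AR(1) process and every ARCH(1) process.
\item \textbf{Lower sets}, that is, Borel sets closed under decreasing any coordinate. This covers every chain of order $d$ that is stochastically increasing in its state.
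\end{itemize}
With the last two choices, our procedure depends on the data only through their ranks. We assume throughout that suprema over $\A$ are measurable.

\subsection{Detecting a Single Change Point}

A test is specified by a \emph{template}, which consists of
\begin{itemize}
\item positive integers $r$, $m_1$ and $m_2$;
\item positive rational quotas $\omega_{iC}$, for $i=1,2$ and $C\in\{1,\ldots,r\}^d$;
\item rational scores $\psi(C,j)$, for $C\in\{1,\ldots,r\}^d$ and $j=1,\ldots,r$.
\end{itemize}
A \emph{window} at scale $u$ consists of four consecutive stretches of time. These are a reference block of length $u$, a first sample of length $m_1u$, a gap of length $u$, and a second sample of length $m_2u$. The \emph{tested interval} is the union of the last three stretches.

For $1\leq j<r$, let $q_j$ be the $\lceil ju/r\rceil$th smallest observation in the reference block, and put $q_0=-\infty$ and $q_r=\infty$. The cells $H_j=(q_{j-1},q_j]$ partition $\R$. Their products partition $\R^d$ into boxes, which we identify with their labels $C$. For $x\in C$ and $y\in H_j$ write $\psi(x,y)=\psi(C,j)$. Put $\psi(C,r+1)=0$, and for $x\in C$ let $\Delta_j(x)=\Delta_j(C)=\psi(C,j)-\psi(C,j+1)$. Then
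\begin{equation}
\psi(x,y)=\sum_{j=1}^r\Delta_j(x)\one\{y\leq q_j\}.
\label{eq:abel}
\end{equation}

Let $T=\log(en/u)$ and $\xi=\sqrt{T/u}$. A time $t$ in sample $i$ with $X_t\in C$ is \emph{selected} if it is among the first $\lceil\omega_{iC}u\rceil$ visits of the state to $C$ in that sample. Selected times receive weight
\[
c_t=(-1)^i\,\xi/\omega_{iC},
\]
and all other times receive weight zero. When both quotas for a box are filled, its weights sum to zero up to rounding. Moreover, $c_t$ is known before $Y_t$ is observed.

We measure the remaining mismatch between the states in the two samples by
\[
D=\sum_{j=1}^r\ \sup_{A\in\A}\ \sum_t c_t\,\Delta_j(X_t)\one\{X_t\in A\},
\]
and the test statistic is
\[
S=\sum_t\log\{1+c_t\psi(X_t,Y_t)\}-D .
\]
A template is used at scale $u$ only if $1+(-1)^i\xi\psi(C,j)/\omega_{iC}>0$ for all $i$, $C$ and $j$. This condition does not involve the data.

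\subsection{Multiple Change Points and Threshold Determination}

There are countably many templates. Fix an enumeration of them and a sequence of integers $k_n\to\infty$, which may grow arbitrarily slowly. The threshold for the $k$th template at scale $u$ is
\[
\gamma_k(u)=\log\frac nu+2\log\Big(1+\log_2\frac nu\Big)+\log\frac{2k(k+1)}{\alpha}.
\]
The procedure is as follows.
\begin{enumerate}
\item For each $k\leq k_n$ and each $u=1,2,4,\ldots$, compute $S$ on every window in $(0,n]$ whose endpoints are multiples of $u$.
\item Call the tested interval \emph{significant} if $S>\gamma_k(u)$.
\item Go through the significant intervals in order of increasing length, and report each one that is disjoint from those already reported. Let $\hat K$ be the number reported.
\end{enumerate}
We say that an interval $(v,v']$ \emph{contains} the change point $\tau$ if $v<\tau<v'$. No simulation is needed for the thresholds, and no time series model is fitted.

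\subsection{Theoretical Properties}

\begin{theorem}[Distribution-free calibration]
\label{thm:valid}
Suppose that \eqref{eq:model} holds and that every $P_j$ has shape $\A$. Then, with probability at least $1-\alpha$, every significant interval contains a change point. In particular, $\Pr(\hat K>K)\leq\alpha$.
\end{theorem}

\begin{proof}
Consider a window whose tested interval contains no change point, and let $P$ be the kernel on that interval. Put $G_j(x)=P(x,(-\infty,q_j])$, so that $G_r=1$. The $q_j$ are determined before the tested interval begins. By \eqref{eq:abel}, the conditional mean of $\psi(X_t,Y_t)$ given the past is therefore $M_t=\sum_j\Delta_j(X_t)G_j(X_t)$.

We have $G_j(x)=\int_0^1\one\{G_j(x)>z\}\,dz$, and each of these level sets is in $\A$. Hence $\sum_tc_tM_t\leq D$ on every sample path, and
\[
e^S\leq\prod_t\{1+c_t\psi(X_t,Y_t)\}\,e^{-c_tM_t}.
\]
Each factor is positive. Since $c_t$ is determined by the past, the factor has conditional mean $(1+c_tM_t)e^{-c_tM_t}\leq1$. Thus $Ee^S\leq1$ and $\Pr(S>\gamma)\leq e^{-\gamma}$.

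There are at most $n/u$ windows for each template and scale. The probability that some significant interval contains no change point is therefore at most
\[
\sum_k\frac{\alpha}{2k(k+1)}\sum_u\Big(1+\log_2\frac nu\Big)^{-2}\leq\frac\alpha2\cdot\frac{\pi^2}{6}<\alpha .
\]
The last claim follows because the reported intervals are disjoint.
\end{proof}

To study power, consider a change at $\tau$ from a kernel $P$ to a kernel $P'$. Suppose that $P$ governs the times $(\tau-a,\tau]$ and $P'$ governs $(\tau,\tau+b]$, both within $(0,n]$. The rest of the sequence is unrestricted, and $\tau$, $a$ and $b$ may depend on $n$. We use the following terms.

\begin{itemize}
\item The change is \emph{detected} if it is contained in a significant interval lying inside $(\tau-a,\tau+b]$.
\item Let $\pi$ be the stationary law of the state under $P$. The \emph{start condition} is that $\pi(A_n)\to0$ implies $\Pr(X_{\tau-a+1}\in A_n)\to0$, for Borel sets $A_n$.
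\item The change is \emph{undetectable against} a kernel $P^*$ if the following holds. Consider sequences that begin in the stationary law of $P^*$ and follow $P^*$ outside $(\tau-a,\tau+b]$. For every sequence of tests with level $\alpha$ under the stationary $P^*$ chain, there are positions $\tau$ at which the power is at most $\alpha+o(1)$.
\end{itemize}
An $\epsilon$-bracket under $\pi$ is a pair of Borel sets $A^-\subset A^+$ with $\pi(A^+\setminus A^-)\leq\epsilon$. Let $N(\epsilon,\pi)$ be the least number of such brackets for which every $A\in\A$ lies between the two sets of some bracket.

We begin with small changes. Let $P_\kappa$, $0\leq\kappa\leq\kappa_0$, be kernels with Lebesgue densities $p_\kappa(x,y)$ and stationary state laws $\pi_\kappa$. Let $Q_\kappa$ be the stationary law of $(X_t,Y_t)$. We assume the following, with constants that do not depend on $\kappa$.

\begin{enumerate}
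\item[(S1)] The stationary sequence $(X_t,Y_t)$ has $\beta$-mixing coefficient at most $C_0\rho^k$ at lag $k$, where $\rho<1$.
\item[(S2)] $N(\epsilon,\pi_\kappa)\leq C_0\epsilon^{-\nu}$ for $0<\epsilon\leq1$.
\item[(S3)] The family $Q_\kappa$ is differentiable in quadratic mean at $0$, with score $g(x,y)$. Writing $g_0(x)=E(g\mid X=x)$ and $s=g-g_0$, the information $I=Es^2$ is positive. These expectations are under $Q_0$.
\end{enumerate}
The function $s$ is the score of a single transition. For the lower bound only, we also assume:
\begin{enumerate}
\item[(S4)] As $\kappa\to0$, uniformly in $\kappa_1,\kappa_2\in[0,\kappa]$, the variable $\log(p_{\kappa_1}/p_{\kappa_2})$ has mean $I(\kappa_1-\kappa_2)^2/2+o(\kappa^2)$ and third absolute moment $O(\kappa^3)$ under $Q_{\kappa_1}$.
\end{enumerate}

\begin{theorem}[Small changes]
\label{thm:small}
Assume (S1)--(S3), and consider a change from $P_0$ to $P_\kappa$. Put $\ell=\min(a,b)$, suppose that $\kappa\to0$ and $n/\ell\to\infty$, and fix $\eta\in(0,2)$.
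\begin{enumerate}
\item[(a)] If the start condition holds and $\kappa^2Iab/(a+b)\geq(2+\eta)\log(n/\ell)$, then the change is detected with probability tending to one.
\item[(b)] If (S4) holds, $a\asymp b$ and $\kappa^2Iab/(a+b)\leq(2-\eta)\log(n/\ell)$, then the change is undetectable against $P_{\kappa b/(a+b)}$.
\end{enumerate}
\end{theorem}

The procedure in part (a) uses only $d$ and $\A$. The tests in part (b) may use the whole family $(P_\kappa)$, and need to be valid under only one of its members.

We turn to fixed changes. Call a kernel \emph{regular} if it has an everywhere positive density, it has a stationary state law $\pi$, and $N(\epsilon,\pi)<\infty$ for every $\epsilon>0$. The law $\pi$ then has a positive density, which we also denote by $\pi$. The chain is aperiodic and positive Harris recurrent, so it is ergodic and converges to $\pi$ in total variation from every initial law \citep{meyn}.

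Let $P_1$ and $P_2$ be regular, with densities $p_i$, stationary state laws $\pi_i$, and stationary laws $Q_i$ of $(X_t,Y_t)$. For $a_0,b_0>0$, let $P^*$ be the kernel with density
\[
p^*(x,y)=\frac{a_0\pi_1(x)p_1(x,y)+b_0\pi_2(x)p_2(x,y)}{a_0\pi_1(x)+b_0\pi_2(x)},
\]
and define the conditional Jensen--Shannon information
\[
J(a_0,b_0)=a_0E_{Q_1}\log\frac{p_1}{p^*}+b_0E_{Q_2}\log\frac{p_2}{p^*}.
\]
The density $p^*$ minimizes the right-hand side over all transition densities. Hence $J$ is nondecreasing in each argument and homogeneous of degree one. It equals $a_0+b_0$ times the conditional mutual information between $Y$ and the label $i$ given $X$, when $i$ is drawn with odds $a_0:b_0$ and $(X,Y)\sim Q_i$. In particular it is finite, and it is positive unless $p_1=p_2$ almost everywhere.

\begin{theorem}[Fixed changes]
\label{thm:fixed}
Consider a change between fixed regular kernels $P_1$ and $P_2$, with $a=\lfloor a_0\log n\rfloor$ and $b=\lfloor b_0\log n\rfloor$.
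\begin{enumerate}
\item[(a)] If the start condition holds and $J(a_0,b_0)>1$, then the change is detected with probability tending to one.
\item[(b)] If $J(a_0,b_0)<1$, then the change is undetectable against $P^*$. When $P^*$ has shape $\A$, this applies to every procedure with the guarantee of Theorem~\ref{thm:valid}.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:small} and~\ref{thm:fixed} are proved in Appendices~\ref{app:approx}--\ref{app:lower}.

\begin{corollary}[Recovery of all change points]
In \eqref{eq:model}, let $K$, the kernels and the initial law be fixed. Suppose that the kernels are regular and have shape $\A$, and that consecutive densities differ on a set of positive measure. There is a constant $C_1$ such that, if every segment has length at least $C_1\log n$, then with probability at least $1-\alpha-o(1)$ we have $\hat K=K$, and each reported interval has length at most $C_1\log n$ and contains exactly one change point.
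\end{corollary}

\begin{proof}
Choose $a_0=b_0$ so large that $J(a_0,b_0)>1$ at every change, and put $C_1=5a_0$. Convergence in total variation, applied to each segment in turn, gives the start condition at every change. So with probability at least $1-\alpha-o(1)$, every significant interval contains a change point, and each $\tau_j$ is contained in a significant interval of length at most $2a_0\log n$.

That interval is either reported or meets a reported interval that is no longer. The reported interval contains a change point within $4a_0\log n$ of $\tau_j$, which must be $\tau_j$, and it is too short to contain another. Any further reported interval would contain some $\tau_j$, contradicting disjointness.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Small Location-Scale Changes in an Autoregression}

Let $Z_t=\sum_{i=1}^d\phi_iZ_{t-i}+\varepsilon_t$ be a causal stationary autoregression. Suppose that the innovations have finite variance and an absolutely continuous density $f$ with $\int(1+z^2)f'^2/f<\infty$. Let $P_\kappa$ be the kernel of the process $\kappa\mu+e^{\kappa\sigma}Z_t$, where $(\mu,\sigma)\neq(0,0)$, and let $\A$ be the half-spaces.

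The mixing coefficients and bracketing numbers do not depend on $\kappa$. Condition (S1) follows from \citet{mokkadem}. The state has a bounded density and finite variance, so discretizing the direction and offset of a half-space within a ball of radius $O(\epsilon^{-1/2})$ gives (S2).

For (S3), write $d+1$ consecutive values of $Z$ as $L\varepsilon+W$. Here $\varepsilon$ holds the latest $d+1$ innovations, $L$ is invertible, and $W$ is independent of $\varepsilon$ with finite variance. Given $W$, the perturbation is a location-scale change of these innovations, with Hellinger distance $O(\kappa(1+|W|))$. Dominated convergence gives differentiability of the joint law with $W$, and this is preserved when $W$ is discarded \citep{lecam}. The information is
\[
I=E\Big[\mu\Big(1-\sum_i\phi_i\Big)\frac{f'}{f}(\varepsilon_1)+\sigma\Big\{1+\varepsilon_1\frac{f'}{f}(\varepsilon_1)\Big\}\Big]^2 .
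\]
Condition (S4) holds, for example, for normal, logistic and Student-$t(3)$ innovations.

A single procedure is therefore valid in finite samples for every autoregression of order $d$, and in these cases has the detection boundary of a test that knows $\phi$ and $f$. Taking $\phi=0$ gives the independent location-scale model of \citet{ross}. For $d=1$ the procedure uses only ranks.

\subsection{Fixed Changes in Independent Normal Data}

Suppose that independent observations change from $N(0,1)$ to $N(\mu,1)$. Then $P^*(x,\cdot)$ is a mixture of these two laws whose weight is a monotone function of $x_1+\cdots+x_d$. It has the shape of the half-spaces, so Theorem~\ref{thm:fixed} gives the exact boundary for that class. When $d=1$, the same holds for unions of two intervals and any change of normal mean and variance.

As $\mu\to\infty$, the state almost determines which side of the change it came from, and $J(a_0,b_0)\to0$. Thus a very large shift can be hard to certify. The reason is that a homogeneous chain which switches rarely between two distant levels produces similar paths. By Theorem~\ref{thm:fixed}(b), this cost is shared by every procedure that is valid over the class.

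\section{Conclusion}

A qualitative restriction on the transition law is enough for finite-sample, distribution-free inference on multiple change points in Markov data. Under the conditions of Theorem~\ref{thm:small}, this protection has no first-order cost for small changes. Under those of Theorem~\ref{thm:fixed}, the boundary for fixed changes is given by a conditional Jensen--Shannon information.

The order $d$ and the class $\A$ must be specified, and dependence of infinite order is not covered. The power results are asymptotic, and the thresholds come from a union bound, so they may be conservative in short sequences. We have not studied how best to order the templates in practice. Theorem~\ref{thm:valid} holds for any ordering chosen before the data are seen.

\appendix

\section{Approximation of the statistic}
\label{app:approx}

Let $\B$ be the class of sets $(A\cap C)\times H$, where $A\in\A$, $C$ is a product of intervals and $H$ is an interval. Intersecting brackets for $A$ with brackets for the $d+1$ intervals shows that $\B$ has finite, or polynomial, bracketing numbers whenever $\A$ does.

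Let $Q_1$ and $Q_2$ be stationary laws of $(X_t,Y_t)$ with densities, and let $\pi_1,\pi_2$ be their state marginals. Write $Q_i(f\mid C)$ for the expectation of $f$ given $X\in C$. For a window, let $\zeta\geq1/u$ be the least number such that
\[
\Big|\sum_{t\in U}\{\one_B(X_t,Y_t)-Q_i(B)\}\Big|\leq\zeta u
\]
for all $B\in\B$ and all initial portions $U$ of sample $i$, and also for the reference block with $i=1$. Call a box \emph{active} if $\psi(C,\cdot)$ is not identically zero. Put $\|\psi\|_C=\sum_j|\Delta_j(C)|$, and let $\delta_C$ be the total variation distance between $\pi_1(\cdot\mid C)$ and $\pi_2(\cdot\mid C)$.

\begin{lemma}
\label{lem:approx}
Suppose that $\omega_{iC}+2\zeta\leq m_i\pi_i(C)$ for all active boxes, and that every $1+(-1)^i\xi\psi(C,j)/\omega_{iC}$ is at least $c>0$. Then $S\geq u\Psi-O(\xi\zeta u)$, where
\[
\Psi=\sum_{C\ \mathrm{active}}\bigg[\sum_{i=1}^2\omega_{iC}\,Q_i\Big(\log\Big\{1+\frac{(-1)^i\xi\psi}{\omega_{iC}}\Big\}\ \Big|\ C\Big)-\xi\|\psi\|_C\,\delta_C\bigg].
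\]
The implied constant depends only on the template and $c$.
\end{lemma}

\begin{proof}
Fix an active box $C$ and a sample $i$. The sample has at least $m_iu\pi_i(C)-\zeta u\geq\omega_{iC}u+1$ visits to $C$, so the quota is filled. If this happens after $m$ steps, then $|m\pi_i(C)-\omega_{iC}u|\leq2\zeta u$. Hence, for $B\in\B$ with $B\subset C\times\R$, the number of selected times with $(X_t,Y_t)\in B$ is within $3\zeta u$ of $\omega_{iC}u\,Q_i(B\mid C)$.

Taking $B=C\times H_j$ gives the logarithmic terms of $\Psi$, since each logarithm is $O(\xi)$. Taking $B=(A\cap C)\times\R$ gives
\[
\Big|\sum_tc_t\one\{X_t\in A\cap C\}\Big|\leq\xi u\delta_C+O(\xi\zeta u)
\]
uniformly in $A$. Thus $D\leq\xi u\sum_C\|\psi\|_C\delta_C+O(\xi\zeta u)$.
\end{proof}

Four observations are used in both power proofs.

\emph{Stationary start.} We may assume that $X_{\tau-a+1}$ has its stationary law $\pi$. Indeed, if the failure probability then tends to zero, the conditional failure probability given this state tends to zero in $\pi$-probability. By the start condition it does so under the actual law.

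\emph{Choice of window.} Let $\ell=\min(a,b)$. For a small $\delta>0$, let $u$ be the power of two in $(\delta\ell/2,\delta\ell]$, and take a window whose gap includes time $\tau$. It lies inside $(\tau-a,\tau+b]$ if $m_1\leq\lfloor a/u\rfloor-2$ and $m_2\leq\lfloor b/u\rfloor-2$.

\emph{Subsequences.} It suffices to show that every subsequence has a further subsequence along which one fixed template succeeds. That template is eventually among the first $k_n$. Since $T\to\infty$, its threshold is $T(1+o(1))$.

\emph{Population grid.} Let $F$ be the continuous distribution function of $Y$ under $Q_1$. The population grid of order $r$ has cells $\{y:(j-1)/r<F(y)\leq j/r\}$. We have $|F(q_j)-j/r|\leq2\zeta$. So if $\zeta\to0$ in probability, the $Q_1$-measure of the points classified differently by the two grids tends to zero in probability. The population grids of orders $1,2,4,\ldots$ are nested and generate the Borel sets up to $Q_1$-null sets.

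\section{Proof of Theorem~\ref{thm:small}(a)}

We need a uniform law of large numbers. The argument is a standard one \citep[compare][]{dmr}, which we include to obtain uniformity in $\kappa$.

\begin{lemma}
\label{lem:ulln}
Under (S1) and (S2), the stationary chain satisfies, uniformly in $\kappa$,
\[
\max_{m'\leq m}\ \sup_{B\in\B}\Big|\sum_{t\leq m'}\{\one_B(X_t,Y_t)-Q_\kappa(B)\}\Big|=O_p(\sqrt m).
\]
\end{lemma}

\begin{proof}
Divide time into blocks of length $w=\lceil C_2\log m\rceil$. An incomplete block contributes at most $w$. By the coupling lemma of \citet{berbee}, the odd blocks agree with independent copies outside an event of probability at most $mC_0\rho^w$. This tends to zero for large $C_2$. The same holds for the even blocks, so it suffices to treat independent blocks.

If $Q_\kappa(B)\leq\epsilon$, the centred count of $B$ in a block is bounded by $w$. Its variance is at most $2w\sum_{k\geq0}\min(\epsilon,C_0\rho^k)=O(w\sqrt\epsilon)$, where we take $C_0\geq1$. By the maximal form of Bernstein's inequality, with probability at least $1-2e^{-z}$ all partial sums of these counts are
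\begin{equation}
O(\epsilon^{1/4}\sqrt{mz}+wz).
\label{eq:bern}
\end{equation}

For $0\leq k\leq k^*=\lceil\log_2m\rceil$, cover $\B$ by $O(2^{k\nu'})$ brackets of size $2^{-k}$, where $\nu'$ is a constant. For $B\in\B$, let $B_k$ be the upper set of its bracket at level $k$. Then
\[
\one_{B_{k^*}}=\one_{B_0}+\sum_{k=1}^{k^*}(\one_{B_k\setminus B_{k-1}}-\one_{B_{k-1}\setminus B_k}).
\]
At level $k$ there are $O(2^{2k\nu'})$ difference sets, each of measure at most $2^{1-k}$. Apply \eqref{eq:bern} to them, and to the sets $B_0$, with $z=z_0+(2\nu'+1)k$. The total failure probability is $O(e^{-z_0})$, and for fixed $z_0$ the bounds sum to $O(\sqrt m+\log^3m)$. The centred count of $B$ exceeds that of $B_{k^*}$ by at most $m2^{-k^*}\leq1$. The lower sets of the brackets give the opposite bound.
\end{proof}

\emph{The window.} We apply Appendix~\ref{app:approx} with $Q_0$ and $Q_\kappa$ as the two laws. Take
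\[
m_1=\min(\lfloor a/u\rfloor-2,\lceil\delta^{-2}\rceil),\qquad m_2=\min(\lfloor b/u\rfloor-2,\lceil\delta^{-2}\rceil),
\]
and pass to a subsequence on which both are constant. Define $h$ by $1/h=1/(m_1u)+1/(m_2u)$. Since $m_1u\geq\min\{(1-3\delta)a,\ell/(2\delta)\}$, and similarly for $m_2$,
\[
\frac1h\leq\Big(\frac1{1-3\delta}+4\delta\Big)\Big(\frac1a+\frac1b\Big).
\]
Also $T=\log(n/\ell)+O(1)$. We can therefore fix $\delta$ so that, for large $n$,
\begin{equation}
\kappa^2Ih\geq(2+\eta/2)T.
\label{eq:energy}
\end{equation}
As $h\asymp u$, this gives $\xi=O(\kappa)$ and $\kappa^2u\to\infty$.

By (S3),
\begin{equation}
\|Q_\kappa-Q_0-\kappa gQ_0\|_{\mathrm{TV}}=o(\kappa).
\label{eq:tv}
\end{equation}
The state just after the change has law $\pi_0$. The law of the next $b$ transitions is thus within $o(1)$ in total variation of the stationary $P_\kappa$ chain. Lemma~\ref{lem:ulln} now gives $\zeta=O_p(u^{-1/2})=o_p(\kappa)$.

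\emph{Expansion of the statistic.} Fix any template with $\omega_{iC}<m_i\pi_0(C)$ on the active population boxes. Since $\xi\to0$, Lemma~\ref{lem:approx} applies with probability tending to one. Let $\bar g$ equal $Q_0(g\mid C)$ on each box $C$. By \eqref{eq:tv},
\[
Q_\kappa(f\mid C)-Q_0(f\mid C)=\kappa\,Q_0\{f(g-\bar g)\mid C\}+o(\kappa),
\]
uniformly over uniformly bounded $f$ and boxes with $\pi_0(C)$ bounded below. Taking $f$ to be an indicator function of the state gives $\delta_C\leq\kappa\,Q_0(|g_0-\bar g|\mid C)+o(\kappa)$.

Use $\omega\log(1\pm\xi\psi/\omega)=\pm\xi\psi-\xi^2\psi^2/(2\omega)+O(\xi^3)$ in $\Psi$, and note that $\xi^2u=T$. As $g$ is integrable, the resulting coefficients converge in probability to their values on the population grid. Hence
\begin{equation}
S\geq\xi u\kappa\{\Lambda_1-o_p(1)\}-T\{\Lambda_2+o_p(1)\},
\label{eq:expand}
\end{equation}
where, summing over the active population boxes,
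\begin{align*}
\Lambda_1&=\sum_C\big[Q_0\{\psi(g-\bar g)\mid C\}-\|\psi\|_C\,Q_0(|g_0-\bar g|\mid C)\big],\\
\Lambda_2&=\frac12\sum_C\Big(\frac1{\omega_{1C}}+\frac1{\omega_{2C}}\Big)Q_0(\psi^2\mid C).
\end{align*}

\emph{Choice of template.} Let $\epsilon>0$, and take all norms under $Q_0$. There is a step function $\chi(x,y)$ on a population grid of some dyadic order $r_0$ with $\|\chi-s/\sqrt I\|_2\leq\epsilon$. Regard it as a step function on a finer dyadic grid of order $r$. Then $\|\chi\|_C\leq2r_0\|\chi\|_\infty$, whatever the value of $r$. By martingale convergence, we can choose $r$ so that
\[
(2r_0+1)\|\chi\|_\infty\|g_0-\bar g\|_1\leq\epsilon\sqrt I .
\]
Let $\lambda=\sqrt{2h/u}$, which is constant along the subsequence. Make the boxes of probability zero inactive. On the others, first consider
\[
\psi(C,j)=\lambda\pi_0(C)\chi(C,j),\qquad\omega_{iC}=m_i\pi_0(C).
\]
Since $g-\bar g=s+(g_0-\bar g)$ and $E(\chi s)\geq(1-\epsilon)\sqrt I$, these values give $\Lambda_1\geq(1-2\epsilon)\lambda\sqrt I$. They also give $\Lambda_2=\|\chi\|_2^2\leq(1+\epsilon)^2$.

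Replace the scores by nearby rationals and the quotas by slightly smaller rationals. By continuity we obtain a template with $\Lambda_1\geq(1-3\epsilon)\lambda\sqrt I$ and $\Lambda_2\leq(1+2\epsilon)^2$. Since $\xi u\lambda=\sqrt{2Th}$, equations \eqref{eq:energy} and \eqref{eq:expand} give
\[
S/T\geq2(1-3\epsilon)\sqrt{1+\eta/4}-(1+2\epsilon)^2-o_p(1).
\]
For small $\epsilon$ the constant on the right exceeds one, so $S$ exceeds its threshold with probability tending to one. \qed

\section{Proof of Theorem~\ref{thm:fixed}(a)}

Take $m_1=\lfloor a/u\rfloor-2$ and $m_2=\lfloor b/u\rfloor-2$. Here $u\asymp\log n$ and $T\sim\log n$. Pass to a subsequence on which $m_1,m_2$ are constant and $\xi\to\xi_0\in(0,\infty)$. By monotonicity and homogeneity, for large $n$,
\begin{equation}
uJ(m_1,m_2)\geq(1-4\delta)J(a_0,b_0)\log n.
\label{eq:J}
\end{equation}

Apply the ergodic theorem to finitely many brackets at a time. This shows that, for each stationary chain, the centred counts over the first $m$ steps are almost surely $o(m)$, uniformly over $\B$. The chain after the change starts from $\pi_1\ll\pi_2$, so the same holds for it. Each count in the definition of $\zeta$ is a difference of two such counts with $m=O(u)$. Thus $\zeta\to0$ in probability. Since $Q_2\ll Q_1$, the empirical grid approaches the population grid under both laws.

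We now choose the template. Let $r_0\leq r$ be powers of two. Let $\tilde H_1,\ldots,\tilde H_{r_0}$ be the population cells of order $r_0$, and let $C$ run over the population boxes of order $r$. Put $\mu=m_1\pi_1+m_2\pi_2$ and
\[
\omega_{iC}=m_i\pi_i(C),\qquad\theta_{ik}=Q_i(Y\in\tilde H_k\mid C),\qquad\bar\theta_k=\frac{\omega_{1C}\theta_{1k}+\omega_{2C}\theta_{2k}}{\mu(C)}.
\]
All of these numbers are positive. On $C\times\tilde H_k$ define $\psi$ by
\[
\xi_0\psi=\omega_{2C}(\theta_{2k}/\bar\theta_k-1)=-\omega_{1C}(\theta_{1k}/\bar\theta_k-1).
\]
Then $1+(-1)^i\xi_0\psi/\omega_{iC}=\theta_{ik}/\bar\theta_k$. Also $-\omega_{2C}\leq\xi_0\psi\leq\omega_{1C}$, so $\xi_0\|\psi\|_C\leq2r_0\mu(C)$. On the population grid, and with $\xi=\xi_0$,
\begin{equation}
\Psi\geq\sum_C\sum_{i,k}\omega_{iC}\theta_{ik}\log\frac{\theta_{ik}}{\bar\theta_k}-2r_0\sum_C\mu(C)\delta_C .
\label{eq:psi}
\end{equation}

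Let $r\to\infty$ with $r_0$ fixed. Put $f_i=d\pi_i/d\mu>0$, and let $\bar f_i$ be its $\mu$-average on each box. By martingale convergence, $f_i/\bar f_i\to1$ almost everywhere. Its integral is $\mu(\R^d)$, so Scheff\'e's lemma gives
\[
\sum_C\mu(C)\delta_C\leq\frac12\sum_{i=1}^2\int|f_i/\bar f_i-1|\,d\mu\to0 .
\]

For the first term of \eqref{eq:psi}, consider the $2\times r_0$ probability table with entries $m_if_i(x)P_i(x,\tilde H_k)$. That term is the $\mu$-integral of the mutual information of the box averages of this table. Mutual information is bounded and continuous on such tables. By martingale and dominated convergence, the term tends to $J(m_1,m_2)$ computed with $Y$ replaced by its cell of order $r_0$. Relative entropy increases to its full value along nested partitions that generate the Borel sets. So this limit increases to $J(m_1,m_2)$ as $r_0\to\infty$.

We can therefore choose $r_0$, and then $r$, so that $\Psi>(1-\delta)J(m_1,m_2)$. This remains true after replacing the scores by nearby rationals and the quotas by slightly smaller rationals. Lemma~\ref{lem:approx} applies to the resulting template with probability tending to one. With \eqref{eq:J}, it gives
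\[
S/\log n\geq(1-\delta)(1-4\delta)J(a_0,b_0)-o_p(1).
\]
The constant exceeds one for small $\delta$. \qed

\section{Proofs of the lower bounds}
\label{app:lower}

Let $E_0$ denote expectation under the stationary chain with background kernel $P^*$, whose density is $p^*$. Take $N=\lfloor n/(a+b)\rfloor$ consecutive blocks of length $a+b$. Let $E_j$ refer to the sequence with the change inserted in block $j$. Its likelihood ratio $L_j$ is the product, over that block, of the inserted transition densities divided by $p^*$.

\begin{lemma}
\label{lem:lower}
If $E_1\one\{L_1>N^{1-c}\}\to0$ for some $c>0$, and $N\to\infty$, then the change is undetectable against $P^*$.
\end{lemma}

\begin{proof}
By stationarity, $E_j\one\{L_j>N^{1-c}\}$ does not depend on $j$. Put $\tilde L_j=L_j\one\{L_j\leq N^{1-c}\}$, and let $v_j\leq1$ be its conditional mean under $E_0$ given the observations before block $j$. The variables $\tilde L_j-v_j$ are martingale differences with variance at most $N^{1-c}$. For a test $\varphi$ with $E_0\varphi\leq\alpha$,
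\[
\frac1N\sum_jE_j\varphi\leq\frac1N\sum_jE_0(\varphi\tilde L_j)+o(1)
\leq\alpha+E_0\Big|\frac1N\sum_j(\tilde L_j-v_j)\Big|+o(1).
\]
The last expectation is at most $N^{-c/2}$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:small}(b).} Let $\bar\kappa=\kappa b/(a+b)$ and $P^*=P_{\bar\kappa}$. The laws $\pi_0$, $\pi_{\bar\kappa}$ and $\pi_\kappa$ are within $o(1)$ of each other in total variation. Each of the two parts of the block may therefore be treated as stationary. By (S4), their log likelihood ratios have means summing to
\[
\frac I2\{a\bar\kappa^2+b(\kappa-\bar\kappa)^2\}+o(\ell\kappa^2)=\frac{I\kappa^2ab}{2(a+b)}\{1+o(1)\}\leq\{1-\eta/2+o(1)\}\log N .
\]
The inequality of \citet{davydov} bounds the covariance of variables $U,V$ at lag $k$ by a constant times $\beta(k)^{1/3}\|U\|_3\|V\|_3$. With (S1) and (S4), each part has variance $O(\ell\kappa^2)=O(\log N)$. Chebyshev's inequality verifies the condition of Lemma~\ref{lem:lower} with $c=\eta/4$. \qed

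\emph{Proof of Theorem~\ref{thm:fixed}(b).} If $X$ has law $\bar\pi=(a_0\pi_1+b_0\pi_2)/(a_0+b_0)$ and $Y\sim P^*(X,\cdot)$, then $(X,Y)$ has the corresponding mixture of $Q_1$ and $Q_2$ as its law. Hence $\bar\pi$ is stationary for $P^*$.

The first part of the block starts from $\bar\pi\ll\pi_1$. The initial law of the second part converges in total variation to $\pi_1\ll\pi_2$. Each $\log(p_i/p^*)$ is $Q_i$-integrable because $J$ is finite. The ergodic theorem therefore gives $\log L_1/\log n\to J(a_0,b_0)<1$ in probability under $E_1$. Since $\log N\sim\log n$, Lemma~\ref{lem:lower} applies. \qed

\end{document}
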